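# Hidden Fixed Points: Tensor Network Contraction Is Hard Even When Some Belief Propagation Fixed Point Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** At bounded degree and bond dimension, cluster-corrected belief propagation (BP) approximates a tensor network in polynomial time once it is given a fixed point whose loop corrections decay fast enough. We ask whether it suffices for such a fixed point to exist. On the square lattice, and on every connected bounded-degree graph that allows short U-turns, we construct a signed network of constant bond dimension and value zero with a universal property. Its direct sum with any network whose value is a nonzero integer in a prescribed exponential range has an attracting fixed point at which every loop correction vanishes. Approximate contraction on the square lattice is therefore #P-hard even under the promise that BP is exact at some fixed point. We then treat strictly positive networks and uniformly injective PEPS on general bounded-degree graphs. For these, estimating the free energy density to constant accuracy is NP-hard under randomized reductions, even if an attracting fixed point with any prescribed rate of loop decay is promised.

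## I. Introduction

Tensor networks provide a common language for partition functions, quantum many-body states and decoding problems. In each case the quantity of interest is a contraction, which is #P-hard to compute in general [1]. Practical methods rely on additional structure, and a basic task for the theory is to say which kinds of structure make contraction easy.

Belief propagation (BP) replaces the environment of each tensor by a product of vectors, called messages, that solve a fixed-point equation. Its error is a sum of loop corrections [2, 3]. Midha and Zhang [4] proved that if these corrections decay exponentially at a large enough rate, a cluster expansion removes the error exponentially fast. This gives a polynomial-time algorithm at bounded degree and bond dimension.

Their hypothesis concerns a network together with a fixed point, and a network can have many fixed points. Ref. [4] asks which networks admit a convergent expansion, and which fixed point one should expand around. The natural improvement would be a theorem about networks alone: *if some fixed point has loop decay, then the network can be contracted efficiently.* One might at least hope for this when the decay is very fast and the fixed point attracts nearby messages.

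In this work, we rule out such a theorem under standard complexity assumptions. Our main contributions are the following.

1. **Signed networks.** We construct a *decoy* network on the square lattice, with constant bond dimension and value zero. Adding it to any network whose value is a nonzero integer in a prescribed exponential range creates an attracting fixed point at which all loop corrections vanish. The decoy does not depend on the network to which it is added. Hence contraction within a factor of two remains #P-hard when BP is promised to be exact at some fixed point.

2. **Positive networks.** On general bounded-degree graphs, hardness persists when all entries lie between two positive constants. For any prescribed decay rate, estimating the free energy density to constant accuracy is NP-hard under randomized reductions, even if an attracting fixed point with that rate is promised. The same holds for norms of uniformly injective projected entangled pair states (PEPS).

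The two results expose different obstacles. In the first, every candidate fixed point can be written down, and the difficulty is to select the right one. In the second, the right fixed point encodes the solution of a search problem, and the difficulty is to find it.

### A. Comparison with existing work

Contraction is known to be hard for general PEPS [1] and for injective PEPS [5]. Those results make no promise about BP. On the algorithmic side, Shin [6] finds an approximate fixed point of sparse binary models in polynomial time, with no guarantee on its loop corrections.

The closest work is Ref. [7], which names the "fixed-point problem" and gives examples where message passing misses the appropriate fixed point because it is unstable. Ref. [8] solves this problem for *strongly* injective PEPS. We know of no earlier complexity lower bound under the promise of loop decay. Our results show that the problem persists for stable fixed points. They also show that strong injectivity cannot be replaced by injectivity together with the existence of a good fixed point.

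Several ingredients come from elsewhere. Direct sums with networks that may vanish were used by Scarpa et al. [9] to prove limitations of PEPS. Our second result is a worst-case counterpart of the conjectured hard phase of planted inference, where BP has an accurate fixed point that it fails to reach [10]. Its proof uses the probabilistically checkable proofs of Paradise [11], whose relevance to stable optimization problems was identified in Ref. [12]. It also uses expander replacement [13] and a low-temperature estimate in the spirit of Ref. [14].

### B. Organization

Section II fixes notation. Section III constructs the decoy, and Section IV derives its consequences. Section V treats positive networks, and Section VI lists open questions. The technical proofs are in the Supplementary Material.

## II. Belief propagation

### A. Tensor networks and fixed points

A network $\mathcal T=\{T_v\}$ lives on a simple graph $G=(V,E)$ with $n$ vertices and degree at most $\Delta$. Its bond dimension is the largest dimension of an edge. We write $\star$ for contraction without complex conjugation, and $\mathcal Z(\mathcal T)$ for the value of the network.

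**Definition II.1 (Fixed point).** A fixed point is a family of vectors $\mu_{v\to w}$, one per directed edge, such that
$$
T_v\star\bigotimes_{u\in\mathcal N(v)\setminus\{w\}}\mu_{u\to v}=\lambda_{vw}\,\mu_{v\to w},\tag{1}
$$
with $\lambda_{vw}\ne0$ and $I_{vw}:=\mu_{v\to w}\star\mu_{w\to v}\neq0$.

The *direct sum* $\mathcal T\oplus\mathcal D$ of two networks on $G$ has the direct sum of their bond spaces on each edge. Its tensor at $v$ equals $T_v$ if all indices lie in the first summand, $D_v$ if all lie in the second, and zero otherwise. If $G$ is connected, its value is $\mathcal Z(\mathcal T)+\mathcal Z(\mathcal D)$.

### B. Loop corrections

To *cut* an edge $e=vw$ is to feed $\mu_{w\to v}$ into $v$, feed $\mu_{v\to w}$ into $w$, and divide by $I_{vw}$. This inserts a rank-one projector $\Pi_e$ on the edge. Let $\mathcal Z[U]$ be the value of the network with the edges of $U$ cut. Then $\mathcal Z[\emptyset]=\mathcal Z$, and $Z_0:=\mathcal Z[E]$ is the BP approximation.

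A *loop* $l$ is a nonempty edge set with no vertex of degree one, and its weight $|l|$ is its number of edges. The loop correction $Z_l$ is obtained by inserting $1-\Pi_e$ on the edges of $l$, cutting all other edges, and dividing by $Z_0$. Expanding the product gives
$$
Z_l=\frac1{Z_0}\sum_{S\subseteq l}(-1)^{|l\setminus S|}\,\mathcal Z[E\setminus S].\tag{2}
$$

**Definition II.2 (Loop decay).** A fixed point has *$c$-decay* if $|Z_l|\le e^{-c|l|}$ for every loop. It is *exact* if every $Z_l$ is zero.

Let $\tilde F_m$ be the cluster expansion of $\log(\mathcal Z/Z_0)$, truncated at total weight $m$. It involves only loops of weight at most $m$.

**Theorem II.1 (Midha and Zhang [4]).** There is a constant $c_0(\Delta)$ such that, at a fixed point with $c$-decay and $c>c_0$,
$$
|\log(\mathcal Z/Z_0)-\tilde F_m|=O\big(n\,e^{-(c-c_0)(m+1)}\big).
$$

### C. Stability

Message passing replaces all messages simultaneously by the left side of Eq. (1), treating each message as defined up to scale. A perturbation of $\mu_{u\to v}$ can therefore be taken in the *tangent space* $\{\delta:\delta\star\mu_{v\to u}=0\}$. The Jacobian has one block for each step $u\to v\to w$ with $w\ne u$:
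$$
J_{uvw}\,\delta=\lambda_{vw}^{-1}\;T_v\star\Big(\delta\otimes\bigotimes_{r\in\mathcal N(v)\setminus\{u,w\}}\mu_{r\to v}\Big).\tag{3}
$$
By Eq. (1), the image is again tangent.

A fixed point is *attracting* if the Jacobian has spectral radius below one. Message passing then converges to it from all sufficiently close starting points. We call a fixed point *nilpotent* if the product of the blocks along every sufficiently long non-backtracking walk is zero. A nilpotent fixed point is attracting.

## III. Decoy networks

### A. Intuition behind the decoy

Suppose the messages of $\mathcal T\oplus\mathcal D$ lie in the second summand. Cutting even one edge then forces the whole network into that summand. By Eq. (2), $\mathcal T$ can affect only the loop $l=E$.

This suggests a naive decoy. Take the direct sum of product networks with values $\pm1,\dots,\pm K^n$. The values cancel, and each summand supplies a fixed point. If $\mathcal Z(\mathcal T)$ is in the list, the corresponding fixed point is exact. However, the bond dimension is exponential.

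At constant bond dimension, the digits of the candidate value must be spread over the graph. A digit can be stored in the messages on a short cycle, but it is lost whenever that cycle is left uncut. Ordinarily this produces a large correction on a short loop.

We prevent this by storing the number twice, so that either copy can make up for losses in the other. The wire joining the two copies is then routed through every edge of the graph. Any cut at all cuts this wire, and each copy receives an intact version of the other from the messages.

### B. Formal construction

**Definition III.1 (Turning length).** A graph has *turning length* at most $R$ if every directed edge begins a non-backtracking walk of length at most $R$ that ends with the reversed edge.

Inspecting a $3\times3$ patch shows that $R=10$ works for the $L\times L$ square lattice, open or periodic, with $L\ge3$. A graph of finite turning length has no leaves. Each such U-turn visits a *branching* vertex, meaning one of degree at least three.

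**Theorem III.1 (Universal decoy).** For all integers $\Delta,R,K\ge2$ there is a constant $\chi_0$ with the following property. Let $G$ be a connected graph with $n\ge2$ vertices, degree at most $\Delta$ and turning length at most $R$. One can construct in polynomial time a network $\mathcal D$ on $G$ with $\mathcal Z(\mathcal D)=0$, bond dimension at most $\chi_0$, and integer entries of modulus at most $\chi_0$.

For every network $\mathcal T$ on $G$ and every integer $z$ with $0<|z|\le K^n$, the network $\mathcal T\oplus\mathcal D$ has a nilpotent fixed point $\mu^z$ at which
$$
Z_0=z,\qquad Z_l=0\quad(l\ne E),\qquad Z_E=\frac{\mathcal Z(\mathcal T)-z}{z}.\tag{4}
$$
The messages $\mu^z$ are computable in polynomial time from $G$ and $z$ alone. The statement also holds with Gaussian integers in place of integers.

In particular, $\mu^z$ is exact when $z=\mathcal Z(\mathcal T)$. We first isolate the property that gives Eq. (4).

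**Definition III.2 (Flat fixed point).** A fixed point is *flat with value $z$* if $\mathcal Z[U]=z$ for every nonempty $U\subseteq E$.

**Lemma III.1 (Direct sums).** Let $G$ be connected, with no leaves and at least one branching vertex. Let $\mu$ be a flat nilpotent fixed point of $\mathcal D$ with value $z$, and suppose $\mathcal Z(\mathcal D)=0$. Then $\mu$, extended by zeros, is a nilpotent fixed point of every $\mathcal T\oplus\mathcal D$, and Eq. (4) holds.

We build the decoy on an auxiliary graph and then move it to $G$.

*The code.* Fix a base $b$ and a length $k$. The digits are $A=\{-(b-1),\dots,b-1\}$, and the extra letter "?" denotes an erasure. A *codeword* is a word $(a_1,a_1,\dots,a_k,a_k)$ with all $a_i\in A$. For $u\in(A\cup\{?\})^{2k}$, define:

- $\mathrm{ok}(u)=1$ if $u$ is a codeword, and $0$ otherwise;
- $\mathrm{val}(u)=\sum_i a_ib^{k-i}$ if $u$ is a codeword, and $0$ otherwise;
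- $\mathrm{er}(u)=1$ if $u$ contains an erasure, and $0$ otherwise.

On words of length $4k$, set
$$
f(u,u')=\mathrm{val}(u)\big[\mathrm{ok}(u')+\mathrm{er}(u')\big]+\mathrm{er}(u)\,\mathrm{val}(u').\tag{5}
$$
Let $w$ be a codeword with $\mathrm{val}(w)=z\neq0$, and let $x=(w,w)$. Three properties follow directly from Eq. (5).

- **(P1)** $f(x)=z$, and erasing any set of letters within one half of $x$ leaves the value $z$.
- **(P2)** Replacing one letter of $x$ by a different digit gives the value $0$.
- **(P3)** The fully erased word has value $0$.

The function $f$ has a matrix product form
$$
f(s_1,\dots,s_{4k})=M_1(s_1)\cdots M_{4k}(s_{4k}),
$$
where $M_1$ is a row and $M_{4k}$ is a column. The dimensions and the integer entries are bounded in terms of $b$ alone. Indeed, $\mathrm{er}$ needs one bit of memory, and $\mathrm{ok}$ needs to remember one letter. The function $\mathrm{val}$ additionally uses the linear update $(1,t)\mapsto(1,bt+a)$. Sums and products of such functions keep this form.

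*The chain network.* Join $4k$ *chain tensors* in a path. Attach the $j$th one by a *stalk* to a three-leg copy tensor, and join the other two legs of that copy tensor to form a *ring*. Stalks and rings carry an index $s\in A\cup\{*\}$. Given the stalk index $s$, the $j$th chain tensor is the matrix
$$
\tilde M_j(s)=M_j(s)\quad(s\in A),\qquad \tilde M_j(*)=M_j(?)-\sum_{a\in A}M_j(a).\tag{6}
$$
Each connection is a *wire*, by which we mean a path of identity tensors. The wire lengths are arbitrary, provided the resulting graph $\Gamma$ is simple. The *middle wire* joins chain tensors $2k$ and $2k+1$.

**Lemma III.2 (Chain network).** The chain network has value zero. For each integer $z$ with $0<|z|<b^k$, it has a nilpotent fixed point such that $\mathcal Z[U]=z$ whenever $U$ contains an edge of the middle wire.

*Proof.* An uncut stalk and ring sum over $s$. By Eq. (6), they turn the $j$th chain tensor into $M_j(?)$. The value of the network is therefore zero by (P3).

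Choose $x=(w,w)$ with $\mathrm{val}(w)=z$. On stalk $j$ and ring $j$, send the basis vector $e_{x_j}$ in both directions. Between chain tensors $j$ and $j+1$, send
$$
\alpha_j=M_1(x_1)\cdots M_j(x_j)\ \text{ forward},\qquad \beta_j=M_{j+1}(x_{j+1})\cdots M_{4k}(x_{4k})\ \text{ backward},
$$
with $\alpha_0=\beta_{4k}=1$. The overlaps are $1$ on stalks and rings, and $\alpha_j\beta_j=z$ on the chain.

Eq. (1) is immediate for identity tensors, copy tensors and messages along the chain. The message from a chain tensor into its stalk has components
$$
\alpha_{j-1}\tilde M_j(s)\beta_j=z\,\delta_{s,x_j}.
$$
For $s\in A$ this follows from (P1) and (P2). For $s=*$ the left side is $z-z=0$. Thus we have a fixed point.

A tangent vector on stalk or ring $j$ has zero component along $e_{x_j}$. Every Jacobian block at a copy tensor therefore vanishes. Removing the copy tensors leaves a forest, so every long non-backtracking walk passes through one. The fixed point is nilpotent.

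Now let $U$ meet the middle wire. Cutting a wire several times has the same effect as cutting it once. The $j$th chain tensor becomes $M_j(x_j)$ if its stalk or ring is cut, and $M_j(?)$ otherwise.

Suppose $r$ wires of the chain are cut. They divide it into $r+1$ segments, each lying within one half. A segment is closed off by a vector $\alpha$ on its left and a vector $\beta$ on its right. Its value is thus $f$ evaluated on $x$ with some letters of that segment erased, which is $z$ by (P1). Each cut contributes a factor $1/z$, so $\mathcal Z[U]=z^{r+1}/z^r=z$. ∎

*Moving the chain to $G$.* A *folding* is a graph homomorphism $p:\Gamma\to G$ that is injective on the edges at each vertex of $\Gamma$. The folded network has, at each vertex of $G$, the tensor product of the tensors above it.

**Lemma III.3 (Folding).** Given a fixed point on $\Gamma$, the tensor products of its messages form a fixed point of the folded network. It satisfies $\mathcal Z_G[U]=\mathcal Z_\Gamma[p^{-1}(U)]$, and it is nilpotent if the original fixed point is.

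**Lemma III.4 (Routing).** Let $G$ be as in Theorem III.1, and let $k$ be its number of branching vertices. Then $k\ge n/\Delta^{R+1}$. In polynomial time one can choose wire lengths and a folding $\Gamma\to G$ such that the middle wire covers every edge of $G$. The number of preimages of each vertex and edge is bounded in terms of $\Delta$ and $R$.

Lemmas III.1, III.3 and III.4 are proved in Section S1.

*Proof of Theorem III.1.* Take $k$ from Lemma III.4 and $b=K^{\Delta^{R+1}}+1$, so that $b^k>K^n$. Let $\mathcal D$ be the folded chain network. Its value is zero, and its bond dimension and entries are bounded.

If $U$ is nonempty, then $p^{-1}(U)$ meets the middle wire. Lemmas III.2 and III.3 therefore give an explicit flat nilpotent fixed point for each $z$. Lemma III.1 gives Eq. (4). For Gaussian integers, use the digit set $A+iA$. ∎

### C. Toy example

To see the mechanism in isolation, allow each half of $x$ only two conditions, intact or fully erased. The values of $f$ are:

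| | right intact | right erased |
|---|---|---|
| **left intact** | $z$ | $z$ |
| **left erased** | $z$ | $0$ |

The true contraction is the bottom-right entry. Cutting the middle wire replaces the table by the rank-one table with the same first row and column, and all entries of that table equal $z$. After folding, the zero is visible only when no edge of $G$ is cut.

## IV. Hardness of contraction

The decoy depends only on the graph and the range $K$. Adding it therefore converts an arbitrary instance in that range into one that satisfies the promise.

**Corollary IV.1 (Hardness with an exact fixed point).** There is a constant $\chi$ such that the following hold for networks on the open $L\times L$ lattice with bond dimension at most $\chi$ and integer entries of modulus at most $\chi$.

(a) Under the promise that an exact attracting fixed point exists, approximating $|\mathcal Z|$ within a factor of two is #P-hard under polynomial-time Turing reductions. Under the exponential time hypothesis, it cannot be done in time $2^{o(L)}$.

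(b) Given an attracting fixed point with $Z_l=0$ for all $l\neq E$, it is $\mathsf{C_=P}$-hard to distinguish $Z_E=0$ from $|Z_E|\ge5$.

*Proof.* Let $\Phi$ be a 3-CNF formula with at most $L$ variables and at most $L$ clauses, where $L\ge3$. Its number $\#\Phi$ of satisfying assignments is the value of a $0/1$ network of bond dimension two. Each row copies one variable. Each column carries the running disjunction of one clause and requires it to end at $1$. Unused rows and columns are fixed.

Let $0\le t\le2^L$. Multiply one tensor by $5$, and take the direct sum with a network of value $1-5t$. The latter is built by reading binary digits along a Hamiltonian path. The result has value
$$
\mathcal Z=5(\#\Phi-t)+1,
$$
which is a nonzero integer of modulus at most $2^{L^2}$. Adding the decoy for $K=2$ preserves this value and enforces the promise.

For (a), start at $t=0$ and maintain $g:=\#\Phi-t\ge0$. Let $y$ approximate $\mathcal Z$ within a factor of two. If $g=0$, then $y\le2$. Otherwise $y\ge3$ and $g/5\le\lceil y/12\rceil\le g$. Repeatedly increasing $t$ by $\lceil y/12\rceil$ thus finds $\#\Phi$ in $O(L)$ calls. A running time of $2^{o(L)}$ would contradict the exponential time hypothesis, by the sparsification lemma [15].

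For (b), take the fixed point $\mu^1$. Eq. (4) gives $Z_E=5(\#\Phi-t)$, and deciding whether $\#\Phi=t$ is $\mathsf{C_=P}$-complete. ∎

The time bound in (a) matches the cost $2^{O(L)}$ of row-by-row contraction, which makes no use of the promise. Part (b) limits certification. A test in the polynomial hierarchy that accepted exact fixed points and rejected those without loop decay would let one guess and verify #P values. The hierarchy would then collapse, by Toda's theorem [16].

If we ask only for decay, integrality is unnecessary.

**Corollary IV.2 (Loop decay by padding).** Fix $\Delta,R,K,c$, and let $G$ be as in Theorem III.1.

(a) There is one network on $G$, of value zero and constant bond dimension, whose direct sum with any complex network satisfying $K^{-n}\le|\mathcal Z|\le K^n$ has an attracting fixed point with $c$-decay.

(b) Every PEPS on $G$ with $K^{-n}\le\|\psi\|\le K^n$ can be padded, without changing the state, so that its norm network has an attracting fixed point with positive semidefinite messages and $c$-decay. The padding is independent of $\psi$ and adds a constant to the bond dimension.

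*Proof.* Choose an integer $Q\ge4Ke^{c\Delta/2}$. Take the decoy for the range $(2KQ)^n$ and divide each of its tensors by $Q$.

For (a), use the Gaussian version and let $z$ be a Gaussian integer nearest to $Q^n\mathcal Z$. Then $|z|\ge3e^{c|E|}$, and the only possible nonzero correction satisfies $|Z_E|\le1/|z|$.

For (b), use the integer version. Give each decoy tensor a physical leg in the state $|0\rangle$, and take the direct sum with the PEPS. The state is unchanged because the decoy has value zero.

The norm network contains $\mathcal D\otimes\overline{\mathcal D}$ as a direct summand. Apply Lemma III.3 to two disjoint copies of $G$. It shows that the positive semidefinite messages $\mu^z\otimes\overline{\mu^z}$ form a flat nilpotent fixed point of this summand, with value $Q^{-2n}z^2$. For an integer $z$ nearest to $Q^n\|\psi\|$, Lemma III.1 gives
$$
|Z_E|=\big|(Q^n\|\psi\|/z)^2-1\big|\le3/z\le e^{-c|E|},
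$$
and all other corrections vanish. ∎

## V. Positive networks

The decoy relies on cancellations and on a direct-sum structure. We now show that hardness survives without either feature, on general bounded-degree graphs.

**Theorem V.1 (Hardness for positive networks).** There are constants $\Delta$ and $\chi$ such that, for every $c>0$, there is an $\eta>0$ with the following property. A Boolean formula $\Phi$ can be mapped in polynomial time to a network with $n$ vertices, degree at most $\Delta$, bond dimension $\chi$ and rational entries in $[\eta,1]$, such that:

(a) Message passing from an explicit starting point converges geometrically to a positive attracting fixed point $\mu^\perp$. There, $|Z_l|\le e^{-c|l|}$ for all $|l|\le n/2$, and $\log Z_0+\tilde F_m\le-3n$ for all $m\le n/2$.

(b) If $\Phi$ is unsatisfiable, then $\mu^\perp$ has $c$-decay and $\log\mathcal Z\le-3n$.

(c) If $\Phi$ has exactly one satisfying assignment, then some positive attracting fixed point has $c$-decay and $\log\mathcal Z\ge0$.

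The proof is in Section S2. The network is a low-temperature model with two competing phases. One is featureless and pays a small energy per site. The other spells out a probabilistically checkable proof for $\Phi$, and has zero energy when that proof is correct. In cases (b) and (c), every departure from the ground state costs energy proportional to its size, which gives loop decay.

By the Valiant–Vazirani theorem [17], distinguishing (b) from (c) in randomized polynomial time would imply $\mathsf{NP}=\mathsf{RP}$. Unless that holds, no such algorithm estimates $n^{-1}\log\mathcal Z$ within $\pm1$, even when a positive attracting fixed point with $c$-decay is promised.

Case (c) also limits numerical diagnostics. Around $\mu^\perp$, all loops up to weight $n/2$ decay at the prescribed rate. Yet every truncation up to that order misses the free energy density by at least $3$.

The theorem transfers to PEPS. The tensors $\sum_x\sqrt{T_v(x)}\,|x\rangle\langle x|$, mapping virtual to physical indices, are injective with singular values in $[\sqrt\eta,1]$. Their norm network is $\mathcal T\oplus0$, with $\mathcal T$ acting on diagonal matrices. The fixed points above become positive definite messages, with the same loop corrections and the same stability.

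Finally, NP-hardness is the appropriate conclusion here. Nonnegative contractions can be approximated in randomized polynomial time with an NP oracle [18]. Their approximation is thus not #P-hard unless the polynomial hierarchy collapses.

## VI. Discussion

We have shown that the fixed point in Theorem II.1 is an essential part of the input. For signed networks on the square lattice, the existence of an exact attracting fixed point leaves approximate contraction #P-hard. For strictly positive networks on bounded-degree graphs, the existence of an attracting fixed point with any fixed decay rate leaves it NP-hard under randomized reductions. An algorithmic theorem about networks alone therefore needs a further hypothesis, such as the global contraction of message passing established in Ref. [8].

These are worst-case results, and they leave three questions open. First, our constant bond dimensions are large, and we do not know whether Corollary IV.1 holds at bond dimension two. Second, for uniformly injective PEPS we prove NP-hardness, and the true complexity may be higher.

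The third question concerns strictly positive networks on the square lattice. Cutting into blocks already gives their free energy density to any constant accuracy. We do not know whether the existence of a fixed point with loop decay makes inverse-polynomial accuracy attainable in polynomial time.

# Supplementary Material

## S1. Proofs for the decoy construction

### A. Direct sums

*Proof of Lemma III.1.* Every vertex has degree at least two. Each update thus uses a message in the $\mathcal D$ summand, which forces its output into that summand. Hence $\mu$ is a fixed point of the sum.

A cut edge forces both of its endpoints into the $\mathcal D$ summand, and an uncut edge forces its endpoints into the same summand. Since $G$ is connected, $\mathcal Z[U]=z$ for every nonempty $U$, while $\mathcal Z[\emptyset]=\mathcal Z(\mathcal T)$. Substituting in Eq. (2) gives Eq. (4).

Each tangent space splits into the bond space of $\mathcal T$ and the tangent space for $\mathcal D$. The Jacobian blocks respect this splitting. On the second part, long products vanish by assumption. On the first part, the block at a branching vertex is zero, because Eq. (3) then contains a message in the $\mathcal D$ summand. Every sufficiently long non-backtracking walk passes through a branching vertex. ∎

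### B. Folding

*Proof of Lemma III.3.* Consider the update at $v\in G$ along an edge $e$. Each tensor above $v$ has at most one leg above $e$. If it has one, it produces a nonzero multiple of its outgoing message. If it has none, it is contracted with all its incoming messages and produces a nonzero scalar of the form $\lambda I$. This proves Eq. (1).

The projector on $e$ is the tensor product of the projectors above $e$. This gives the formula for $\mathcal Z_G[U]$.

A tangent space of the folded network is spanned by product vectors in which each factor is a message or a tangent vector, with at least one tangent factor. A Jacobian block from an edge $e$ to an edge $e'$ acts separately through each tensor above their common vertex.

Follow one tangent factor. If the tensor it enters has no leg above $e'$, the result is zero by Eq. (1) and tangency. Otherwise the factor is mapped, up to a scalar, by a Jacobian block of $\Gamma$. A nonzero product along a walk in $G$ therefore requires a nonzero product along a non-backtracking walk of the same length in $\Gamma$. Nilpotency follows. ∎

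### C. Routing

*Proof of Lemma III.4.* Every vertex is within distance $R$ of a branching vertex, so $k\ge n/\Delta^{R+1}$.

Choose a closed walk $\omega$ that traverses each edge exactly twice. Number the branching vertices $v_1,\dots,v_k$ in order of first appearance on $\omega$. Place chain tensors $2i-1$, $2i$, $2k+2i-1$ and $2k+2i$ at $v_i$, together with their copy tensors. Each of these tensors has at most three legs, which we assign to distinct edges at $v_i$.

We route the wires in three steps.

1. A wire from $v_i$ to $v_{i+1}$ follows the corresponding stretch of $\omega$. The middle wire follows $\omega$ from $v_k$ to $v_1$ and then makes one further full circuit. All other wires start as empty walks.
2. At each end of each wire, add an excursion out and back along the edge assigned to that leg. The wire now begins and ends on its assigned edges.
3. Wherever a directed edge is immediately followed by its reverse, insert between them the interior of a U-turn of length at most $R$.

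The resulting walks are non-backtracking, so they define a folding. After step 1, each edge is used at most six times. Step 2 adds a bounded number of uses per edge. Each insertion in step 3 stays within distance $R$ of the edge where it is made. All multiplicities are therefore bounded in terms of $\Delta$ and $R$. The middle wire contains a full circuit of $\omega$, so it covers $E$. ∎

## S2. Proof of Theorem V.1

### A. Loop decay from an energy estimate

A *configuration* assigns one of $\chi$ symbols to each edge, and its restriction to the legs of a vertex is a *pattern*. Consider tensors $T_v=\eta^{h_v}$, where $h_v$ takes values in $[0,\frac14]\cup\{1\}$. Call a pattern *allowed* if $h_v\le\frac14$. Define the capped energy
$$
\mathcal E(y)=\sum_v\min\{h_v(y),\tfrac14\},
$$
and let $\mathrm{dist}(y,y')$ count the edges on which two configurations differ.

**Lemma S2.1.** Let $0<\tau\le\frac14$. Suppose that any two allowed patterns at a vertex differ on at least three legs. Let $y^*$ be allowed at every vertex, and suppose that
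$$
\mathcal E(y)-\mathcal E(y^*)\ge\tau\,\mathrm{dist}(y,y^*)\quad\text{whenever }\mathrm{dist}(y,y^*)\le m.\tag{S1}
$$
If $\eta$ is small enough in terms of $\Delta$ and $\chi$, then message passing from the basis vectors of $y^*$ converges geometrically to a positive attracting fixed point. At this fixed point, with $C=2(2\chi)^\Delta$,
$$
Z_0\le2^n\eta^{\mathcal E(y^*)},\qquad |Z_l|\le(C\eta^\tau)^{|l|}\quad\text{for }|l|\le m.
$$

*Proof.* Implicit constants depend only on $\Delta$ and $\chi$.

*The fixed point.* Normalize each message so that its entry at $y^*_e$ is $1$. Put $\rho=2\eta^{3/4}$, and consider the box in which all other entries lie in $[0,\rho]$. An updated entry has the form $N_a/N_*$, where $N_a$ is the unnormalized output at a symbol $a\ne y^*_e$ and $N_*$ is the output at $y^*_e$.

We have $N_*\ge\eta^{1/4}$. A pattern that differs from $y^*$ on one or two legs has weight $\eta$. Hence
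$$
\eta\le N_a\le\eta+O(\eta\rho)+O(\rho^2)\le2\eta.
$$
The update thus preserves the box and produces positive messages.

For the same reason, the partial derivatives of $N_a$ are $O(\rho)$. Those of $N_*$ are $O(1)$. The partial derivatives of $N_a/N_*$ are therefore $O(\eta^{1/2})$. Each output depends on boundedly many entries, so for small $\eta$ the update is a contraction in the maximum norm. This gives the fixed point, its stability and the convergence.

At the fixed point, $1\le I_e\le2$. The local values $\zeta_v=T_v\star\bigotimes_u\mu_{u\to v}$ satisfy
$$
\eta^{h_v(y^*)}\le\zeta_v\le2\eta^{h_v(y^*)}.
$$
The bound on $Z_0=\prod_v\zeta_v/\prod_eI_e$ follows.

*The loops.* Let $V(l)$ be the vertex set of $l$, so that $|V(l)|\le|l|$. Summing over one pattern $x_v$ at each vertex of $V(l)$,
$$
Z_l=\frac{\prod_{e\in l}I_e}{\prod_{v\in V(l)}\zeta_v}\sum_{(x_v)}\ \prod_{v\in V(l)}T_v(x_v)\prod_{e=vw\in l}(1-\Pi_e)(x_{v,e},x_{w,e})\prod_{\substack{v\in V(l)\\ e=uv\notin l}}\mu_{u\to v}(x_{v,e}).
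$$
Fix one term. Call an edge of $l$ a *defect* unless its two symbols agree with each other and differ from $y^*_e$. Call a leg outside $l$ a defect if its symbol differs from $y^*_e$.

Each defect contributes a factor of modulus at most $\rho$. For an edge with both symbols equal to $y^*_e$, this uses $1-1/I_e\le\chi\rho^2\le\rho$. All other edge and leg factors have modulus at most one.

Suppose there are $j$ defects. Let $y$ take the common symbol on each non-defective edge of $l$, and let it equal $y^*$ elsewhere. Then $|l|-j\le\mathrm{dist}(y,y^*)\le m$. The pattern of $y$ differs from $x_v$ at no more than $2j$ vertices of $V(l)$. Since capped energies lie in $[0,\frac14]$, Eq. (S1) gives
$$
\sum_{v\in V(l)}\big[h_v(x_v)-h_v(y^*)\big]\ \ge\ \mathcal E(y)-\mathcal E(y^*)-\frac j2\ \ge\ \tau|l|-\frac{3j}4.
$$
Including the prefactor, the term has modulus at most
$$
2^{|l|}\,\eta^{\tau|l|-3j/4}\,\rho^{\,j}=2^{|l|+j}\,\eta^{\tau|l|}.
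$$
There are at most $\chi^{\Delta|l|}$ terms, and $j\le\Delta|l|$. ∎

### B. The network

We use two known results. The first is the existence of smooth, strong, canonical probabilistically checkable proofs, specialized to formulas with at most one witness.

**Theorem S2.2 (Paradise [11]).** There are constants $q$ and $\alpha\in(0,1]$ and a polynomial-time map from formulas $\Phi$ to lists of tests on a string $\pi\in\{0,1\}^N$. Each test reads at most $q$ positions, and all positions are read by equally many tests. Moreover:

- If $\Phi$ is unsatisfiable, every string fails at least a fraction $\alpha$ of the tests.
- If $\Phi$ has exactly one satisfying assignment, some string $\pi^*$ passes all tests. Any string that differs from $\pi^*$ in a fraction $\delta$ of the positions fails at least a fraction $\alpha\delta$ of the tests.

The second is the existence of expanders [19]. There are constants $d_0$ and $\kappa\ge1$ such that, on any set of at least four vertices, one can efficiently construct a simple graph with the following properties. All degrees lie between $3$ and $d_0$. Every set $S$ containing at most half of the vertices has at least $|S|/\kappa$ neighbors outside $S$.

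Repeat each test four times, and take the resulting $n$ tests as vertices. Put an expander $X$ on all of them. For each position $i$, put an expander $X_i$ on the tests that read $i$. Let $G$ be the union of these graphs, with repeated edges merged. Its degree is at most $\Delta=(q+1)d_0$.

An edge carries either the symbol $\perp$ or an assignment to the positions that both of its endpoints read. This assignment may be empty. Pad each alphabet with unused symbols to size $\chi=2^q+1$. There are three kinds of patterns at a test:

- *off:* every leg carries $\perp$, and $h_v=\theta$;
- *on:* the legs carry the restrictions of one assignment that passes the test, and $h_v=0$;
- *broken:* any other pattern, and $h_v=1$.

Here $1/\theta$ is an integer at least $8(1+\Lambda)$, where $\Lambda=(1+\kappa+\kappa q)/\alpha$.

The off pattern differs from each on pattern on every leg. Two on patterns disagree at some position $i$, and hence on at least three edges of $X_i$. The first hypothesis of Lemma S2.1 therefore holds.

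### C. Energy estimates

Fix a configuration $y$, and let $n_{\rm on}$, $n_{\rm off}$ and $n_{\rm br}$ count its vertices of each kind. Then $\mathcal E(y)=\theta n_{\rm off}+n_{\rm br}/4$. No edge joins an on vertex to an off vertex, so the expansion of $X$ gives
$$
n_{\rm on}\le\kappa n_{\rm br}\ \text{ if }n_{\rm on}\le n/2,\qquad n_{\rm off}\le\kappa n_{\rm br}\ \text{ otherwise.}\tag{S2}
$$

Define a string $\pi$ by taking, at each position $i$, a majority vote among the on tests that read $i$. The minority contains at most half of the vertices of $X_i$, and all of its outside neighbors in $X_i$ are broken. Each broken test belongs to at most $q$ of the graphs $X_i$. The minorities thus have total size at most $\kappa q\,n_{\rm br}$. Consequently, all but at most
$$
W:=n_{\rm off}+(1+\kappa q)\,n_{\rm br}\tag{S3}
$$
tests are on and agree with $\pi$. In particular, $\pi$ fails at most $W$ tests.

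*The off configuration.* Let $y^\perp$ carry $\perp$ on every edge, so that $\mathcal E(y^\perp)=\theta n$. Whenever $n_{\rm on}\le\Lambda n_{\rm br}$, our choice of $\theta$ gives
$$
\mathcal E(y)-\mathcal E(y^\perp)=\frac{n_{\rm br}}4-\theta(n_{\rm br}+n_{\rm on})\ge\theta(n_{\rm br}+n_{\rm on})\ge\frac\theta\Delta\,\mathrm{dist}(y,y^\perp).\tag{S4}
$$
By Eq. (S2), this applies whenever $n_{\rm on}\le n/2$. An on vertex has at least three edges that differ from $\perp$. Hence Eq. (S4) holds for every formula and every $y$ with $\mathrm{dist}(y,y^\perp)\le n/2$.

Now suppose that $\Phi$ is unsatisfiable and $n_{\rm on}>n/2$. Eqs. (S2) and (S3) give
$$
\alpha n\le W\le(1+\kappa+\kappa q)\,n_{\rm br},
$$
so again $n_{\rm on}\le\Lambda n_{\rm br}$. For unsatisfiable $\Phi$, Eq. (S4) therefore holds for all $y$.

*The proof configuration.* Suppose $\Phi$ has exactly one satisfying assignment. Let $y^*$ be the configuration induced by $\pi^*$, which has zero energy.

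The strings $\pi$ and $\pi^*$ differ in at most $NW/(\alpha n)$ positions. Each position is read by at most $qn/N$ tests, so at most $qW/\alpha$ tests read a position where they differ. The patterns of $y$ and $y^*$ thus differ at no more than $(1+q/\alpha)W$ vertices. Since $W\le(1+\kappa q)\,\mathcal E(y)/\theta$, we obtain
$$
\mathcal E(y)\ge\tau\,\mathrm{dist}(y,y^*),\qquad\tau:=\frac{\theta}{\Delta(1+q/\alpha)(1+\kappa q)}.\tag{S5}
$$
Because $\tau\le\theta/\Delta$, Eq. (S4) also gives Eq. (S1) around $y^\perp$ with this $\tau$.

### D. Completing the proof

Choose $\eta$ so that $\eta^\theta$ is a power of $1/4$, which makes all entries rational. Take it small enough that Lemma S2.1 applies and
$$
C\eta^\tau\le\min\Big\{e^{-c},\frac1{2e\Delta^2}\Big\},\qquad 2\chi^\Delta\eta^\theta\le e^{-4}.
$$
Lemma S2.1, together with Eqs. (S4) and (S5), gives all the fixed points and loop bounds in the theorem.

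In case (c), the configuration $y^*$ alone contributes $1$ to $\mathcal Z$. In case (b), every configuration has energy at least $\theta n$. Hence $\mathcal Z\le(\chi^\Delta\eta^\theta)^n\le e^{-3n}$.

It remains to bound the truncations in (a). At most $\Delta^{2j}$ connected subgraphs with $j$ edges contain a given vertex. At $\mu^\perp$, the connected loops of weight at most $n/2$ therefore satisfy, for every vertex $v$,
$$
\sum_{l\ni v}|Z_l|\,e^{|l|}\le\sum_{j\ge1}2^{-j}=1.
$$
Summing over the vertices of such a loop $l$ gives the Kotecký–Preiss condition
$$
\sum_{l':\,V(l')\cap V(l)\ne\emptyset}|Z_{l'}|\,e^{|l'|}\le|l|.
$$
Under this condition, the absolute values of all cluster terms built from these loops sum to at most $\sum_l|Z_l|e^{|l|}\le n$ [20, Theorem 5.4]. Thus $|\tilde F_m|\le n$ for $m\le n/2$, and
$$
\log Z_0+\tilde F_m\le n\log(2\eta^\theta)+n\le-3n.
$$
This proves Theorem V.1. ∎
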